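\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\title{Exact optimality discloses bus demands to a single probing prosumer in generic lossy power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Privacy-preserving schemes for optimal secondary frequency control protect the signals that units exchange, but no scheme can hide from a unit its own allocation. In a lossless network that allocation reveals only the total demand. This study determines what it reveals when lines have resistance. We consider arbitrary connected networks with sinusoidal flows, fixed voltage magnitudes, quadratic costs, no capacity limits and an active unit at every bus. One prosumer, who knows the line and cost parameters, changes its own demand while all other demands stay constant, and records its own steady-state set point. Contract every block of the network graph that has no resistive line, and call the $m$ resulting nodes zones. We prove that, for almost all parameters and demands, $m+1$ generic exact readings determine the total demand of every zone, uniquely within the operating region, and nothing else. In particular, one resistive line in a 2-connected network discloses the demand of every bus. The result holds for equal marginal cost dispatch and for loss-aware dispatch, under every scheme that attains them, encrypted or not. For approximately optimal schemes we deduce a local lower bound on the allocation error that privacy requires. The reconstruction can be exponentially ill-conditioned, so the results limit the guarantees that can be proved and do not amount to a practical attack on large grids.
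\end{abstract}

\section*{Nomenclature}
\noindent
\begin{tabular}{@{}lp{6.4cm}@{}}
$\mathcal N,\mathcal E,\mathcal E^r$ & sets of buses, lines and resistive lines\\
$n,m$ & numbers of buses and zones\\
$a$ & bus of the probing prosumer\\
$B_{ij},G_{ij}$ & line susceptance and conductance\\
$\theta_j,\eta_{ij}$ & bus angle and angle difference\\
$p_j,d_j$ & controllable supply and uncontrollable demand\\
$c_j$ & sum of the inverse cost coefficients at bus $j$\\
$\Lambda_j,\lambda$ & marginal costs at bus $j$ and at bus $a$\\
$\nu$ & left null vector of the power flow Jacobian\\
$Z$ & matrix that sums a vector over each zone
\end{tabular}

\section{Introduction}

\textbf{Motivation and literature survey:}
Secondary frequency control can be designed so that the network settles at a least-cost allocation of generation and controllable demand \cite{li,dorfler}. Coordination of this kind relies on signals from which local demand may be inferred \cite{dvorkin}. Kasis, Khan, Polycarpou and Timotheou \cite{kasis} asked whether an optimal allocation and private prosumption can be had together. They noted that earlier private designs give up some optimality, and proposed schemes that do not. Their analysis concerns a lossless linearized network and eavesdroppers who intercept messages. Line resistance appears only in their simulations.

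However well the messages are protected, each unit learns its own allocation. This disclosure is the benchmark against which private computation is measured, see e.g. \cite{yu}. In the model of \cite{kasis} it is harmless, since the optimal allocation depends only on the total demand. With resistance, the allocation must also cover the losses, which depend on where the demand is located. The losses add only one scalar to the power balance, and one might expect them to reveal little. We show that they can reveal every bus demand.

Several lines of work are related. Limits on protocols that perturb messages are given in \cite{mo,nozari}. The noise needed to publish aggregated solutions of the lossless optimal power flow problem is studied in \cite{zhou}, and prices at all buses are used to infer the topology in \cite{kekatos}. The principle that sufficiently accurate answers to queries allow a database to be reconstructed goes back to \cite{dinur}.

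The closest work known to us is that of Bhela, Kekatos and Veeramachaneni \cite{bhela}, who learn constant loads by perturbing inverters and recording voltages. They allow variable voltage magnitudes, which we do not. Their conditions are sufficient for local identifiability, and require every unmetered bus to be adjacent to a metered one. Here a single unit acts, no electrical measurement of the network is used, and the characterization is global and exact.

\textbf{Contribution:}
We consider a prosumer who knows the line and cost parameters, varies its own demand while the others are constant, and reads its own set point. For networks with fixed voltage magnitudes, quadratic costs, no capacity limits and an active unit at every bus, we prove the following for almost all parameters and demands.
\begin{enumerate}[(i)]
\item Under every exactly optimal scheme, $m+1$ generic readings disclose precisely the total demands of $m$ zones. The zones depend only on the graph and on which lines are resistive. If every block of the graph has a resistive line, they are the individual buses.
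\item Near a given demand, an allocation error $\gamma$ lets the prosumer estimate the zone demands with error $O(\gamma)$. This bounds from below the allocation error of every differentially private scheme. The constant depends on the network and can be very large.
\end{enumerate}
The trade-off between privacy and optimality that \cite{kasis} set out to remove is therefore unavoidable in generic lossy networks, once the eavesdropper may own a unit.

The proof continues the prosumer's response to a complex algebraic curve and degenerates the network to spanning trees. Such degenerations come from the polyhedral homotopy \cite{huber} and were used to count Kuramoto equilibria in \cite{chen}. We construct a family of trees that rules out algebraic relations on the curve. We then show that any generic ambiguity in the demand would force such a relation. Deducing generic uniqueness from tangent information is in the spirit of \cite{chiantini}, and the count of readings follows the dimension argument of \cite{sontag}.

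\textbf{Paper structure:}
Section \ref{II} gives the model and the problem statement. Sections \ref{III} and \ref{IV} treat exactly and approximately optimal schemes. Section \ref{V} contains examples and Section \ref{VI} concludes. The proofs are in the Appendix.

\textbf{Notation:}
We write $e_j$ for a standard basis vector, $\one$ for the vector of ones and $\norm{\cdot}$ for the Euclidean norm. The product $x\cdot y=\sum_jx_jy_j$ is bilinear, also for complex vectors. The entrywise product is $x\odot y$, and $x^2=x\odot x$. A box is a product of open intervals. ``Almost all'' refers to Lebesgue measure.

\section{Problem Formulation}\label{II}

\subsection{Power network model}

The network is a connected simple graph $(\mathcal N,\mathcal E)$ with $n\ge2$ buses. We assume that:\newline
1) All voltage magnitudes equal $1$ per unit.\newline
2) Each line has a susceptance of magnitude $B_{ij}>0$. Its conductance $G_{ij}$ is positive on a given set $\mathcal E^r\subseteq\mathcal E$ of \emph{resistive} lines and zero elsewhere.\newline
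3) Each bus hosts at least one active unit, i.e. a generator or a controllable load.\newline
4) Units and lines have no capacity limits.

With $\eta_{ij}=\theta_i-\theta_j$, the power that bus $i$ sends into the network is
\begin{equation}\label{flow}
P_i(\theta)=\sum_{j:\{i,j\}\in\mathcal E}\big[G_{ij}(1-\cos\eta_{ij})+B_{ij}\sin\eta_{ij}\big].
\end{equation}
Let $p_j$ be the generation minus the controllable demand at bus $j$, and let $d_j$ be its uncontrollable demand. The swing equations are $\dot\theta_j=\omega_j$ and $M_j\dot\omega_j=p_j-d_j-D_j\omega_j-P_j(\theta)$. A steady state at nominal frequency therefore satisfies
\begin{equation}\label{balance}
p-d=P(\theta).
\end{equation}
We use nothing else about the dynamics.

We fix a bus $a$, set $\theta_a=0$, and consider angles in the normal range
\begin{equation}\label{angles}
B_{ij}\cos\eta_{ij}>G_{ij}|\sin\eta_{ij}|,\quad\{i,j\}\in\mathcal E.
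\end{equation}
In this range the matrix $(\partial P_i/\partial\theta_j)_{i,j\in\mathcal N}$ is the Laplacian of a strongly connected weighted digraph. Hence the $n\times(n-1)$ Jacobian $\partial P$ has rank $n-1$, and the unique vector $\nu(\theta)$ with
\begin{equation}\label{nu}
\nu^T\partial P=0,\qquad\nu_a=1,
\end{equation}
has positive entries.

\subsection{Prosumption cost minimization problem}

As in \cite{kasis}, unit $k$ at bus $j$ has a quadratic cost with coefficient $q_{k,j}>0$. At an optimum the units at bus $j$ share a marginal cost $\Lambda_j$, and unit $k$ supplies $\Lambda_j/q_{k,j}$. With $c_j=\sum_k1/q_{k,j}$, the bus supplies $p_j=c_j\Lambda_j$ at cost $p_j^2/(2c_j)$. In the presence of losses there are two notions of optimality, and we treat both.

\emph{Rule E (equal marginal costs).} The total supply, including the losses, is shared at least cost. Then $\Lambda=\lambda\one$ for a scalar $\lambda$. This is the criterion tested in the simulations of \cite{kasis}.

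\emph{Rule L (loss-aware dispatch).} The cost $\sum_jp_j^2/(2c_j)$ is minimized over $(p,\theta)$ subject to \eqref{balance}. Stationarity gives $\Lambda=\lambda\nu(\theta)$.

Under both rules $\lambda=\Lambda_a$, and \eqref{balance} becomes
\begin{equation}\label{psi}
\Psi(\theta,\lambda):=c\odot\Lambda-P(\theta)=d.
\end{equation}

\begin{definition}
A \emph{regular steady state} is a solution of \eqref{psi} that satisfies \eqref{angles} and at which the Jacobian $\partial\Psi$ is invertible. An \emph{operating region} consists of a box $\mathcal D\subset\R^n$, an open interval $\mathcal I\ni0$ and a continuous choice of a regular steady state $(\theta(d),\lambda(d))$ for each $d\in\mathcal D+\mathcal Ie_a$. A scheme is \emph{exactly optimal} on the region if it settles at these steady states.
\end{definition}

Under Rule E invertibility is automatic, because $\nu\cdot c>0$. Under Rule L it holds at each minimizer with a nonsingular Hessian in $\theta$. By the inverse function theorem, every regular steady state lies in an operating region, and $\lambda(d)$ is analytic there. Operating regions need not be small. Schemes may be centralized, randomized, time-varying or encrypted.

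\subsection{Eavesdropper and privacy definitions}

\begin{definition}
A \emph{probing prosumer} owns one active unit at bus $a$ and knows $B$, $G$, $c$, the rule and the operating region. It adds offsets $t_0,t_1,\ldots\in\mathcal I$ to its own demand, one at a time, while all other demands are constant. After each offset it waits for steady state and records the marginal cost $Y_l$ of its own unit.
\end{definition}

The prosumer obtains $Y_l$ from its own set point. It follows the protocol and intercepts nothing. Under an exactly optimal scheme, the vector $Y$ of readings equals
\[
R(d)=\big(\lambda(d+t_le_a)\big)_l .
\]

\begin{definition}
A scheme is \emph{$\gamma$-optimal} if, after every offset, the marginal cost of each unit is within $\gamma$ of its optimal value in root mean square. It \emph{hides a shift $v\in\R^n$ at level $\tau$} on $\mathcal U\subseteq\mathcal D$ if the laws of $Y$ under $d'$ and $d'+v$ are within total variation distance $\tau$ whenever both demands lie in $\mathcal U$.
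\end{definition}

Note that $(\epsilon,\delta)$-differential privacy \cite{dwork} for these pairs of demands implies hiding at level $\epsilon+\delta$.

\subsection{Problem Statement}

\begin{problem}\label{prob}
For an arbitrary connected network, determine:
\begin{enumerate}[(i)]
\item Which functions of $d$ the readings disclose under an exactly optimal scheme.
\item How the allocation error must scale if these functions are to be hidden.
\end{enumerate}
\end{problem}

\section{Disclosure under exact optimality}\label{III}

\subsection{Zones}

The lines of a connected graph are partitioned into \emph{blocks}, which are its bridges and its maximal 2-connected subgraphs. We call a block \emph{resistive} if it contains a resistive line, and \emph{lossless} otherwise.

\begin{definition}
Two buses belong to the same \emph{zone} if they coincide or are joined by a path whose lines all lie in lossless blocks. The number of zones is $m$. The matrix $Z\in\{0,1\}^{m\times n}$ has $Z_{zj}=1$ exactly when bus $j$ lies in zone $z$.
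\end{definition}

Thus $Zd$ lists the total demands of the zones. A lossless line inside a resistive block joins two different zones.

\subsection{Privacy analysis}

The following theorem is our main result and answers Problem \ref{prob}(i).

\begin{theorem}\label{thm1}
Let assumptions 1)--4) hold, and fix the graph, the set $\mathcal E^r$, the bus $a$ and either rule. There is a null set $\mathcal X$ of parameter points $(B,G,c,d)$ with the following property. Let $(B,G,c,d)\notin\mathcal X$, and take any operating region with $d\in\mathcal D$. Then, for almost all offsets $(t_0,\dots,t_m)\in\mathcal I^{m+1}$, every $d'\in\mathcal D$ satisfies
\[
R(d')=R(d)\iff Zd'=Zd.
\]
\end{theorem}

The zones do not depend on the location of the prosumer. The offsets may be drawn at random from an arbitrarily short interval, and no genericity is asked of the competing demand $d'$. The number of readings is within one of the minimum. Indeed, by the constant rank theorem, fewer than $m$ readings leave a continuum of candidates for almost every $Zd$.

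When every block is resistive, $Z$ is the identity up to the order of its rows, which gives the following.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm1}, let every block contain a resistive line. Then, under every exactly optimal scheme, almost all choices of $n+1$ offsets determine the demand $d_j$ and the steady-state supply $p_j$ of every bus.
\end{corollary}

The hypothesis holds if all lines are resistive. It also holds if the network is 2-connected and one line is resistive. A unit that is alone at its bus then has its steady-state prosumption disclosed, so the privacy and optimality objectives of \cite[Problem 1]{kasis} cannot both be met against a probing prosumer.

Locally, the prosumer does not need to know the costs of the other units.

\begin{proposition}\label{prop}
Let $(B,G,c,d)\notin\mathcal X$ and take an operating region with $d\in\mathcal D$. For almost all choices of $2m$ offsets, the readings are, near $(c,d)$, an analytic function of $(Zc,Zd)$ with an invertible Jacobian.
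\end{proposition}

\subsection{Discussion}

These results do not contradict \cite{kasis}, whose analysis has lossless lines and passive eavesdroppers. If $\mathcal E^r$ is empty then $m=1$, and the readings reveal only the total demand. By Theorem \ref{thm1}, no other choice of $\mathcal E^r$ has this property for generic parameters. In all cases, the readings do not depend on how the demand of a bus is divided among its units.

\begin{Remark}
The schemes of \cite{kasis} enforce $\sum_j(p_j-d_j)=0$ at equilibrium. On a lossy network this leaves the frequency offset $-\sum_jP_j(\theta)/\sum_jD_j$. Theorem \ref{thm1} applies to every modification that removes the offset and keeps the marginal costs equal.
\end{Remark}

\begin{Remark}
The usual quadratic approximation of losses hides the phenomenon. Suppose the injections $x=\lambda c-d-te_a$ obeyed $\one\cdot x=x^TQx$ for a fixed matrix $Q$. Then $(t,\lambda)$ would lie on a conic in which only three coefficients depend on $d$, whatever the size of the network.
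\end{Remark}

\section{Disclosure under approximate optimality}\label{IV}

The next theorem addresses Problem \ref{prob}(ii). It shows that the disclosure persists under small allocation errors.

\begin{theorem}\label{thm2}
In the setting of Theorem \ref{thm1}, let $\mathcal K\subset\mathcal D$ be compact with $d$ in its interior. For almost all offsets in $\mathcal I^{m+1}$ there are a constant $C$ and an open ball $\mathcal U\subset\mathcal K$, with center $d$ and radius $r_0$, such that every $\gamma$-optimal scheme has the following properties.
\begin{enumerate}[(i)]
\item Let $\hat d$ minimize $\norm{Y-R(\cdot)}$ over $\mathcal K$. For every true demand $d'\in\mathcal U$,
\[
\big(\mathbb E\norm{Z\hat d-Zd'}^2\big)^{1/2}\le C\gamma .
\]
\item If the scheme hides $v$ on $\mathcal U$ at a level $\tau\in(0,1/2]$, and $\norm v<2r_0\tau$, then
\[
\gamma\ge\frac{\norm{Zv}}{16\,C\,\tau}.
\]
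\end{enumerate}
\end{theorem}

The constant is the same for all directions $v$. Hence no pattern of demand transfers between zones can be hidden for free.

\begin{Remark}
For a fixed network the order in (ii) is attained by standard input perturbation, given any exactly optimal scheme. Each unit draws, once, an independent variable that is uniform on a small interval $[-\varrho,\varrho]$. It runs the scheme as if its demand were larger by this amount, and lowers its own supply by the same amount. The result is $O(\varrho)$-optimal on $\mathcal U$ and hides every $v$ with $v_a=0$ at level $\norm v_1/(2\varrho)$.
\end{Remark}

\begin{Remark}
The reconstruction can be very ill-conditioned. Suppose the offsets lie in $[-T,T]$, and that the gradient of $\lambda(d+te_a)$ in $Zd$ extends holomorphically to $|t|\le2T$ with norm at most $H$. Some unit vector annihilates its first $m-1$ Taylor coefficients. By Cauchy's estimates, each reading has derivative at most $2^{2-m}H$ in that direction. Theorems \ref{thm1} and \ref{thm2} therefore restrict the guarantees that a scheme can offer. They do not provide a practical attack on a large grid.
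\end{Remark}

\section{Examples}\label{V}

Consider two buses joined by a resistive line, under Rule E and with $a=1$. By \eqref{flow}, the injections $x=\lambda c-d-te_1$ satisfy
\[
\Big(\frac{x_1+x_2}{2G}-1\Big)^2+\Big(\frac{x_1-x_2}{2B}\Big)^2=1.
\]
In the coordinates $\big((d_1+d_2)/(2G),(d_1-d_2)/(2B)\big)$, each reading places the demand on a unit circle with a known center. Distinct offsets give distinct centers, all at distance one from the true demand. Three such centers are not collinear, so three readings locate the demand.

Next consider a ring with one resistive line, and attach lossless radial feeders to its buses. Each ring bus forms a zone together with its feeders. For generic parameters, a prosumer anywhere in this network learns the total demand behind every ring bus, and nothing about its position along the feeders.

\section{Conclusion}\label{VI}

We have characterized what an exactly optimal allocation discloses to one probing prosumer, in generic networks with fixed voltage magnitudes, quadratic costs, no capacity limits and an active unit at every bus. The disclosed quantities are the zone demands. They are the individual bus demands as soon as each block has a resistive line. Protecting the messages cannot prevent this, and hiding these quantities requires a departure from optimality. Variable voltages, buses without active units and demands that drift during the probing are not covered by our analysis.

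\appendix

We use the following standard facts.

(F1) A subset of $\CC^N$ defined by a first-order formula in polynomial equations is constructible (Chevalley). It is therefore either contained in a proper algebraic subset or dense in the Euclidean topology.

(F2) A subset of $\R^N$ defined by a first-order formula in polynomial inequalities is semialgebraic. It is either null or has nonempty interior. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on an open set is smooth on a dense open subset. Semialgebraic maps do not increase dimension. If such a map has finite fibers, it preserves dimension and its continuous sections are semialgebraic, as follows from cylindrical decomposition \cite{bcr}.

(F3) Let $Y\to S$ be a smooth morphism of smooth irreducible affine complex varieties. If $Y\times_SY$ is irreducible, so are the fibers outside a proper algebraic subset of $S$. Indeed, $\CC(Y)\otimes_{\CC(S)}\CC(Y)$ is then a domain. Hence $\CC(S)$ is algebraically closed in $\CC(Y)$, and \cite[4.5.9 and 9.7.7]{ega} apply.

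(F4) Given an edge of a 2-connected graph with $k$ vertices, the vertices can be numbered so that the edge is $\{1,k\}$ and every other vertex has a lower and a higher neighbor \cite{lempel}.

\subsection{The complex response curve}

Put $V_j=e^{\mathrm i\theta_j}$, and for each line put
\[
\kappa=\frac{B-\mathrm iG}{2\mathrm i},\qquad\rho=\frac{B+\mathrm iG}{B-\mathrm iG}.
\]
Summing over ordered pairs of adjacent buses, \eqref{flow} reads
\begin{equation}\label{laurent}
P=\sum_{(i,j)}\kappa_{ij}\Big(\frac{V_i}{V_j}-1\Big)(e_i-\rho_{ij}e_j).
\end{equation}
We now allow complex values. Let $\mathcal B$ be the space of $\beta=(\kappa,\rho,c,d)$ with all $\kappa_{ij}\ne0$ and with $\rho_{ij}=1$ off $\mathcal E^r$. Since $(\kappa,\kappa\rho)$ is an invertible linear function of $(B,G)$, a proper algebraic subset of $\mathcal B$ contains only a null set of real parameter points.

Let $\mathcal Y$ be the set of $(\beta,t,V,\lambda)$, with $V_a=1$ and all $V_j\neq0$, at which
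\begin{itemize}
\item the matrix $\partial P$ with row $a$ deleted is invertible, so that \eqref{nu} defines $\nu$ as a rational function;
\item $\Psi=d+te_a$ and $\partial\Psi$ is invertible.
\end{itemize}
Solving for $d$ shows that $\mathcal Y$ is a smooth irreducible affine variety. By the inverse function theorem, $(\beta,t)$ are local coordinates on it. Its fiber $\mathcal C_\beta$ over $\beta$ is a smooth curve, which contains all regular steady states for the demands $d+te_a$.

For a vector $u$ that is constant on zones we write $u=Z^T\bar u$ with $\bar u\in\CC^m$.

\begin{lemma}\label{Lzone}
On $\mathcal Y$, the vectors $\nu$ and $\Lambda$ are constant on zones. Under Rule E,
\begin{equation}\label{pdeE}
\nabla_d\lambda=\frac{\nu}{\nu\cdot c},\qquad\nabla_c\lambda=-\lambda\nabla_d\lambda .
\end{equation}
Under Rule L, the cost $W=\frac12c\cdot\Lambda^2$ satisfies
\begin{equation}\label{pdeL}
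\nabla_dW=\Lambda,\qquad\nabla_cW=-\tfrac12\Lambda^2,\qquad\partial_tW=\lambda.
\end{equation}
Under both rules, $\lambda$ depends locally on $(c,d)$ only through $(Zc,Zd)$.
\end{lemma}

\begin{IEEEproof}
Use the ratios $V_i/V_j$ along a spanning tree as coordinates. A block with $k$ buses contains $k-1$ tree lines, and their coordinates affect only the flows in that block. If the block is lossless, the corresponding columns of $\partial P$ are supported on it and have zero sum. Being independent, they span all such vectors. Hence $\nu$ is constant on the block.

Differentiating $c\odot\Lambda-P=d+te_a$ and multiplying by $\nu^T$ gives
\[
\nu\cdot(c\odot\mathrm d\Lambda)+\nu\cdot(\Lambda\odot\mathrm dc)=\nu\cdot\mathrm dd+\mathrm dt .
\]
This is \eqref{pdeE} under Rule E. After multiplication by $\lambda$ it yields \eqref{pdeL} under Rule L. In both cases $\nabla_d\lambda$ and $\nabla_c\lambda$ are constant on zones, which is the last claim.
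\end{IEEEproof}

The second identity in \eqref{pdeE} is the classical shock-wave equation for the intersection of a hypersurface with a moving line, see \cite{henkin}. The identities \eqref{pdeL} are the envelope theorem.

\begin{lemma}\label{Lirr}
The curve $\mathcal C_\beta$ is irreducible for $\beta$ outside a proper algebraic subset of $\mathcal B$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal Y'\subseteq\mathcal Y$ be the open set on which $\partial_t\Lambda_j\ne0$ for all $j$. It is nonempty, because $\partial_t\Lambda_j=1/\sum_ic_i$ at $V=\one$, $\lambda=0$ for real positive parameters.

The product $\mathcal Y'\times_{\mathcal B}\mathcal Y'$ has local coordinates $(\beta,t,t')$, where primes mark the second point. Its subset $\Omega$ on which $\Lambda_j\ne\Lambda_j'$ for all $j$ is therefore dense. On $\Omega$ the equations
\[
c_j\Lambda_j-P_j=d_j=c_j\Lambda'_j-P'_j,\qquad j\ne a,
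\]
determine $(c_j,d_j)$, and the two equations at bus $a$ determine $t$ and $t'$. So $\Omega$ is isomorphic to a Zariski open subset of the affine space with coordinates $(\kappa,\rho,c_a,d_a,V,\lambda,V',\lambda')$. The product is thus irreducible, and by (F3) so is the general fiber of $\mathcal Y'$. Since $\dim(\mathcal Y\setminus\mathcal Y')\le\dim\mathcal B$, that fiber omits only finitely many points of $\mathcal C_\beta$.
\end{IEEEproof}

\subsection{A family of spanning trees}

For a block $b$, let $g_b(j)$ be the bus of $b$ nearest to bus $j$. The two ends of a line outside $b$ have the same image under $g_b$.

In each resistive block $b$, with $k$ buses, mark one resistive line and number the buses so that it is $\{1,k\}$. If $k\ge3$, use the numbering of (F4). If $k=2$, let bus $1$ be on the same side of the bridge as $a$. Set $\rho^0=2$ on the marked lines and $\rho^0=1$ on all others.

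For $1\le s<k$, define $\chi^b_{s,r}\in\R^n$ by
\[
(\chi^b_{s,r})_j=\begin{cases}1,&g_b(j)\le s,\\ r,&g_b(j)>s.\end{cases}
\]
Let $\mathcal F_b$ consist of these vectors with $r\in\{2,\frac12,1\}$ if $k\ge3$, and with $r\in\{2,\frac12\}$ if $k=2$. Let $\mathcal V$ be the set of entrywise products with one factor from each $\mathcal F_b$, the empty product being $\one$. Let $\mathcal V_0$ be the set of such products in which the factor of one resistive bridge is replaced by $\chi^b_{1,0}$. All these vectors are constant on zones, and those in $\mathcal V$ are positive.

\begin{lemma}\label{Lspan}
(i) Each of the sets $\{\bar u:u\in\mathcal V\}$ and $\{\bar u^2:u\in\mathcal V\}$ spans $\CC^m$.
(ii) Let $z$ be a zone and $\mu\in\CC^m$. If $(\mu\cdot\bar u)^2=\bar u_z^2$ for all $u\in\mathcal V\cup\mathcal V_0$, then $\mu=\pm e_z$.
\end{lemma}

\begin{IEEEproof}
(i) The span of $\mathcal F_b$ contains the indicators of $\{g_b\le s\}$ and $\{g_b>s\}$. It therefore contains every function of $g_b$, including $\one$. By multilinearity, the span of $\mathcal V$ contains every function of $g_b$ for each resistive $b$.

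For any $u$, the vector $j\mapsto u_j-\sum_bu_{g_b(j)}$ is constant, since it does not change across any line. If $u$ is constant on zones, the terms of the lossless blocks are constant too. Hence $u$ lies in the span. The same argument applies to the squares, with $r\in\{4,\frac14\}$.

(ii) For $u\in\mathcal V$ call $\mu\cdot\bar u/\bar u_z\in\{\pm1\}$ the sign of $u$. Fix $b$, $s$ and the factors of the other blocks, and let $u(r)$ be their product with $\chi^b_{s,r}$. The polynomial $(\mu\cdot\bar u(r))^2-\bar u_z(r)^2$ has degree at most two. It vanishes at $2$, at $\frac12$, and at one of $1$ and $0$, so it is zero. Thus the sign does not depend on $r$.

The sign does not depend on $s$ either, because $\chi^b_{s,1}=\one$ if $k\ge3$, and there is only one $s$ if $k=2$. Changing one factor at a time shows that the sign is constant on $\mathcal V$. Now apply (i).
\end{IEEEproof}

Given line lengths $\ell_{ij}>0$, a \emph{height} is a vector $h\in\R^n$ with $|h_i-h_j|\le\ell_{ij}$ on all lines. An ordered pair of adjacent buses $(i,j)$ is \emph{tight} if $h_i-h_j=\ell_{ij}$.

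\begin{lemma}\label{Ltree}
There are lengths such that every $u\in\mathcal V$ has a height whose tight pairs form a spanning tree and satisfy $u_i=\rho^0_{ij}u_j$.
\end{lemma}

\begin{IEEEproof}
It suffices to construct a height $h^b$ on each block, for each of its factors, and to put $h_j=\sum_bh^b_{g_b(j)}$. On a lossless block, choose lengths for which distinct paths have distinct lengths, and take the distance from one bus.

On a resistive block, give the marked line the length $k-\frac32$. Give each other line the length $|i-j|+\delta_{ij}$, where the $\delta_{ij}>0$ sum to less than $\frac14$ and distinct unmarked paths have distinct lengths. Let $\Delta(i,j)$ be the distance along the unmarked lines of the block.

If $k\ge3$, every bus is reached from $1$, and reaches $k$, by an increasing unmarked path. This follows from (F4), since $1$ and $k$ each have a second neighbor. A path from $i$ to $j$ that is not monotone has length at least $|i-j|+2$. So the shortest paths from $1$ and to $k$ are increasing, and their lengths exceed the difference of the end numbers by less than $\frac14$.

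For $1\le s<k$, including the case $k=2$, set
\[
h_i=\begin{cases}\Delta(1,i),&i\le s,\\ k-\frac32-\Delta(i,k),&i>s.\end{cases}
\]
Within $\{1,\dots,s\}$ and within $\{s+1,\dots,k\}$ this is a height whose tight lines form a shortest-path tree. The pair $(k,1)$ is tight. An unmarked line with $i\le s<j$ has
\[
0\le j-i-1<h_j-h_i\le j-i-\tfrac12<\ell_{ij},
\]
so it is not tight. Hence $h$ serves for $\chi^b_{s,2}$, and $-h$ serves for $\chi^b_{s,1/2}$.

For the factor $\one$, when $k\ge3$, take $h_i=\Delta(2,i)$. Then $|h_k-h_1|<k-3+\frac14$, so the marked line is not tight. The tight lines form a shortest-path tree of unmarked lines.
\end{IEEEproof}

\subsection{Degeneration of the response curve}

Fix the lengths of Lemma \ref{Ltree} and a vector $d^0\in\R^n$ outside finitely many hyperplanes, which are specified in the next proof. Call a sequence $\beta_N\in\mathcal B$ \emph{degenerating} if
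\[
N^{\ell_{ij}}\kappa_{ij}\to1,\quad\rho\to\rho^0,\quad c\to\one,\quad d\to d^0 .
\]

\begin{lemma}\label{Llimit}
Let $\beta_N$ be degenerating.
\begin{enumerate}[(i)]
\item Let $u\in\mathcal V$. For each large real $t$ there are points of $\mathcal C_{\beta_N}$ over $t$, for large $N$, along which $\nu\to u/u_a$ and $\lambda\to\alpha t+\alpha'$.
\item Under Rule L, let $u\in\mathcal V_0$. For each large real $t$ there are points of $\mathcal C_{\beta_N}$ over $t$, for large $N$, along which $\Lambda\to\alpha tu+u'$.
\end{enumerate}
Here $\alpha\neq0$, $\alpha'$ and $u'$ do not depend on $t$.
\end{lemma}

\begin{IEEEproof}
(i) Scale $u$ so that $u_a=1$. Take its height, with $h_a=0$, and substitute $V_j=N^{h_j}v_j$. Use as coordinates the ratios $f_{ij}=v_i/v_j\neq0$ of the tight pairs. By \eqref{laurent},
\[
P\to P^0=\sum_{(i,j)\text{ tight}}f_{ij}\,(e_i-\rho^0_{ij}e_j)
\]
locally uniformly, together with its derivatives. The $n-1$ columns of $\partial P^0$ are independent, because the tight pairs form a tree, and they are annihilated by $u$. Hence $\nu\to u$. It follows that $\Psi$ converges to the linear map $(f,\lambda)\mapsto\lambda w-P^0$, where $w=\one$ under Rule E and $w=u$ under Rule L. This map is invertible, since $u\cdot w>0$.

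The solution of $\lambda w-P^0=d^0+te_a$ has $\lambda=(u\cdot d^0+t)/(u\cdot w)$. For a tight pair $(i,j)$, let $S$ be the side of the corresponding tree cut that does not contain $a$. Summing the equations over $S$ with weights $u$ gives
\[
\pm u_if_{ij}=\sum_{l\in S}u_l(\lambda w_l-d^0_l).
\]
Thus all $f_{ij}$ are nonzero for large $t$. This nondegenerate solution persists for large $N$ and gives the required points.

(ii) Let $\{i,j\}$ be the bridge in question, with $i$ on the side of $a$. Let $\tilde u>0$ be the product of the other factors of $u$. Use the heights of Lemma \ref{Ltree} on the other blocks, and equal heights at $i$ and $j$. The coordinates are now the $f$'s of two trees, one on each side, and $\zeta=V_i/V_j$. Treat $\Lambda\in\CC^n$ as unknown, and consider the square system
\begin{equation}\label{kkt}
c\odot\Lambda-P=d+te_a,\qquad\Lambda^T\partial P=0 .
\end{equation}
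Only the bridge terms of $P$ depend on $\zeta$, and they tend to zero. After division by $\kappa_{ij}$, the column $\partial P/\partial\zeta$ converges to
\begin{equation}\label{column}
(1+2\zeta^{-2})e_i-(2+\zeta^{-2})e_j\neq0 .
\end{equation}
The corresponding limit equation is $\zeta^2(\Lambda_i-2\Lambda_j)=\Lambda_j-2\Lambda_i$.

The other limit equations do not involve $\zeta$. They split into two invertible linear systems as in (i), and $\Lambda$ is proportional to $\tilde u$ on each side. On the side of $a$, the multiple is a nonconstant affine function of $t$, and the $f$'s are nonzero for large $t$. On the other side nothing depends on $t$, and each $f$ is a nonzero linear functional of $d^0$. We choose $d^0$ off the kernels of all these functionals. For large $t$ the equation for $\zeta$ has a simple nonzero root. The limit system thus has a nondegenerate solution with $\Lambda=\alpha tu+u'$, which persists for large $N$.

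It remains to check that these solutions lie in $\mathcal Y$. The restrictions of $\tilde u$ to the two sides both annihilate the tree columns, but they do not both annihilate \eqref{column}. Hence $\partial P$ has rank $n-1$ for large $N$. Since $\Lambda_a\ne0$, it keeps this rank when row $a$ is deleted. Near the solution, $\Lambda^T\partial P=0$ is then equivalent to $\Lambda=\Lambda_a\nu$ through multiplication by an invertible matrix. So the nondegeneracy of \eqref{kkt} gives the invertibility of $\partial\Psi$.
\end{IEEEproof}

\begin{lemma}\label{Lkey}
There is a proper algebraic subset $\mathcal X_0\subset\mathcal B$ such that, for $\beta\notin\mathcal X_0$, the following hold on every infinite subset of $\mathcal C_\beta$.
\begin{enumerate}[(i)]
\item Under Rule E, the $2m$ functions $\bar\nu_z$ and $\lambda\bar\nu_z$ are linearly independent.
\item Under Rule L, the $2m+1$ functions $1$, $\bar\Lambda_z$ and $\bar\Lambda_z^2$ are linearly independent.
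\item Under Rule L, if $(\mu\cdot\bar\Lambda)^2-\bar\Lambda_z^2$ is an affine function of $\bar\Lambda$, then $\mu=\pm e_z$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By Lemma \ref{Lirr} it suffices to prove the statements on the whole of $\mathcal C_\beta$. The set of $\beta$ for which one of them fails is first-order definable. If it were not contained in a proper algebraic subset, then by (F1) it would contain a degenerating sequence. We normalize the coefficients of the offending relations to unit norm, pass to a convergent subsequence, and evaluate at the points of Lemma \ref{Llimit}.

(i) The limit relation gives $(v+\lambda v')\cdot\bar u=0$ for all $u\in\mathcal V$ and infinitely many $\lambda$. Lemma \ref{Lspan}(i) forces $v=v'=0$, contrary to the normalization.

(ii) Likewise $v_0+\lambda\,v\cdot\bar u+\lambda^2v'\cdot\bar u^2=0$ for all $u\in\mathcal V$ and infinitely many $\lambda$. All coefficients vanish by Lemma \ref{Lspan}(i).

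(iii) Suppose the statement fails for a fixed $z$ and vectors $\mu_N\ne\pm e_z$. Write the relation as
\[
\gamma_N(y_N^+\cdot\bar\Lambda)(y_N^-\cdot\bar\Lambda)+v_N\cdot\bar\Lambda+v_{0,N}=0,
\]
where $y_N^\pm=(\mu_N\pm e_z)/\norm{\mu_N\pm e_z}$ and $(\gamma_N,v_N,v_{0,N})$ has unit norm. Let $y^\pm$ be the limits of $y^\pm_N$ along a subsequence. As in (ii), $v_N$ and $v_{0,N}$ tend to zero, so $|\gamma_N|\to1$. The coefficient of $t^2$ in both parts of Lemma \ref{Llimit} then gives
\begin{equation}\label{prod}
(y^+\cdot\bar u)(y^-\cdot\bar u)=0,\qquad u\in\mathcal V\cup\mathcal V_0 .
\end{equation}
Along a further subsequence, one of three cases occurs.

If $\norm{\mu_N}\to\infty$, then $y^+=y^-$, and this unit vector annihilates all $\bar u$ with $u\in\mathcal V$. If $\mu_N\to\pm e_z$, then one of $y^\pm$ is $\pm e_z$. Since $\bar u_z>0$ on $\mathcal V$, the other annihilates all those $\bar u$. Both cases contradict Lemma \ref{Lspan}(i).

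Otherwise $\mu_N\to\mu\ne\pm e_z$. Then \eqref{prod} says that $(\mu\cdot\bar u)^2=\bar u_z^2$ on $\mathcal V\cup\mathcal V_0$, which contradicts Lemma \ref{Lspan}(ii).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm1}}

\emph{Step 1: ambiguous points.} Call a real parameter point $(B,G,c,d)$ \emph{ambiguous} if there are a demand $d'$ with $Zd'\ne Zd$ and regular steady states for $d$ and $d'$ whose local branches $\lambda,\lambda'$ satisfy $\lambda(d+te_a)=\lambda'(d'+te_a)$ for all small $t$. By analyticity, the last condition says that for some arbitrarily small $t\neq0$ there are steady states, arbitrarily near the given ones, with equal values of $\lambda$. This is a first-order condition in $\cos\theta_j$ and $\sin\theta_j$. The set $\mathcal A$ of ambiguous points is therefore semialgebraic. We show that it is null.

Suppose not. By (F2), $\mathcal A\setminus\mathcal X_0$ contains an open set on which $d'$ and the two steady states can be chosen smoothly. Fix $(B,G)$, let $(c,d)$ range over a small ball in this set, and write $d'=\sigma(c,d)$. For all such $(c,d)$ and all small $t$,
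\begin{equation}\label{same}
\lambda(c,d+te_a)=\lambda'(c,\sigma(c,d)+te_a).
\end{equation}
Primes refer to the second steady state. Put $J=\partial(Z\sigma)/\partial d$ and $K=\partial(Z\sigma)/\partial c$. Let $x=P(\theta)$ and $x'=P(\theta')$ be the injections at $t=0$. We claim that, for fixed $c$,
\begin{equation}\label{affine}
Zx'=AZx+v,
\end{equation}
where $A$ and $v$ do not depend on $d$, the matrix $A$ is diagonal with entries $\pm1$, and its entry for the zone of $a$ is $1$.

\emph{Step 2: the claim under Rule E.} Let $y=\bar\nu/(\nu\cdot c)$. Differentiating \eqref{same} in $d$ and in $c$, and using \eqref{pdeE}, gives
\[
Z^Ty=J^Ty',\qquad-\lambda Z^Ty=K^Ty'-\lambda Z^Ty'.
\]
By Lemma \ref{Lkey}(i), the $m$ entries of $y$ are independent functions of $t$. They lie in the span of the $m$ entries of $y'$, so the two spans agree. Thus $y'=Ay$ with $A$ independent of $t$, and $J^TA=Z^T$. The second identity becomes
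\[
\big(K^TA+\lambda Z^T(I-A)\big)y=0 .
\]
Lemma \ref{Lkey}(i) gives $Z^T(I-A)=0$, so $A=I$ and $J=Z$. Therefore $Zx'-Zx=Zd-Z\sigma$ does not depend on $d$.

\emph{Step 3: the claim under Rule L.} By \eqref{pdeL} and \eqref{same}, the difference $W-W'$ is a function $\phi(c,d)$ that does not depend on $t$. Differentiating in $d$ gives
\[
Z^T\bar\Lambda=J^T\bar\Lambda'+\nabla_d\phi .
\]
By Lemma \ref{Lkey}(ii) and a comparison of dimensions, $\bar\Lambda'=A\bar\Lambda+\xi$ with $A$ and $\xi$ independent of $t$, and $J^TA=Z^T$. Differentiating in $c_j$, for a bus $j$ in zone $z$, gives
\begin{equation}\label{quad}
\tfrac12(\bar\Lambda'_z)^2-\tfrac12\bar\Lambda_z^2-(K^T\bar\Lambda')_j=\partial\phi/\partial c_j .
\end{equation}
Hence $(A\bar\Lambda)_z^2-\bar\Lambda_z^2$ is affine in $\bar\Lambda$. By Lemma \ref{Lkey}(iii), $A$ is diagonal with entries $\pm1$. Its entry for the zone of $a$ is $1$, because $\lambda'=\lambda$.

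Now $J=AZ$, and the continuity of $J$ makes $A$ constant on the ball. So $Z\sigma-AZd$ is a function of $c$ alone, and so is $K$. The coefficient of $\bar\Lambda_z$ in \eqref{quad} gives $\xi_z=K_{zj}$, so $\xi$ does not depend on $d$. Finally $Zx=(Zc)\odot\bar\Lambda-Zd$, and similarly for $x'$. This yields
\[
Zx'-AZx=(Zc)\odot\xi-(Z\sigma-AZd),
\]
which proves \eqref{affine}.

\emph{Step 4: the symmetry \eqref{affine} is trivial.} Fix $c$. As $d$ varies, $\theta$ covers an open set, so the variations $\mathrm dx$ fill the hyperplane annihilated by $\nu$. From \eqref{affine},
\[
0=\nu'\cdot\mathrm dx'=(Z^TA\bar\nu')\cdot\mathrm dx .
\]
Thus $A\bar\nu'$ is proportional to $\bar\nu$. Both have the entry $1$ in the zone of $a$, so they are equal. Since $\nu$ and $\nu'$ are positive, $A=I$ and $\nu'=\nu$. Hence $\Lambda'=\Lambda$ under both rules, and $v=Zd-Z\sigma\ne0$.

The Zariski closure of the image of \eqref{laurent} is an irreducible hypersurface $\{F=0\}$, where $F$ is an irreducible polynomial. An open set of real angles is Zariski dense in the torus. So every polynomial that vanishes at all our points $x$ is divisible by $F$. Also, $\nabla F(x)$ is a multiple of $\nu$, and it is nonzero for a dense set of $d$.

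For $u\in\ker Z$, the polynomial $u\cdot\nabla F$ vanishes at these points by Lemma \ref{Lzone}. It has lower degree than $F$, so it is zero. Hence $F$ is invariant under translation by $\ker Z$.

Choose $\tilde v$ with $Z\tilde v=v$. Then $F(x+\tilde v)=F(x')=0$, so $F$ divides $F(\cdot+\tilde v)$. The two polynomials have the same leading form and are therefore equal. A polynomial with period $\tilde v$ is constant along $\tilde v$. Thus $v\cdot\bar\nu=0$ for a dense set of $d$, and by continuity for all $d$ in the ball. This includes a segment $d+te_a$, on which the entries of $\bar\nu$ are independent by Lemma \ref{Lkey}(i) or (ii). So $v=0$, a contradiction.

Hence $\mathcal A$ is null. We let $\mathcal X$ consist of $\mathcal A$ and the real parameter points in $\mathcal X_0$.

\emph{Step 5: finitely many readings.} The set $\mathcal D+\mathcal Ie_a$ is convex. By Lemma \ref{Lzone}, $\lambda$ is therefore a function of the zone demands on all of it. So $Zd'=Zd$ implies $R(d')=R(d)$.

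By (F2), $\lambda$ is semialgebraic on the operating region. Let $(B,G,c,d)\notin\mathcal X$. If $d'\in\mathcal D$ and $Zd'\ne Zd$, the function $\lambda(d'+te_a)-\lambda(d+te_a)$ is analytic, semialgebraic and not identically zero on $\mathcal I$. It has finitely many zeros. The semialgebraic set
\[
\{(Zd',t_0,\dots,t_m):Zd'\ne Zd,\ R(d')=R(d)\}
\]
thus has finite fibers over $Zd'\in\R^m$, and its dimension is at most $m$. Its projection to $\mathcal I^{m+1}$ is null. All offsets outside this projection have the required property. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop}}

By Lemma \ref{Lzone}, the derivatives of $\lambda$ in $(Zd,Zc)$ are $(\bar\nu,-\lambda\bar\nu)/(\nu\cdot c)$ under Rule E, and $\partial_t(\bar\Lambda,-\frac12\bar\Lambda^2)$ under Rule L. By Lemma \ref{Lkey}, these are $2m$ linearly independent analytic functions of $t\in\mathcal I$. The determinant of their values at $2m$ points is then a nonzero analytic function of the points. It vanishes only on a null set. \hfill$\blacksquare$

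\subsection{Proof of Theorem \ref{thm2}}

(i) Write $R(d')=\bar R(Zd')$. By the preceding argument, $\bar R$ has an injective differential at $Zd$ for almost all offsets. Choose offsets for which the conclusion of Theorem \ref{thm1} also holds. Then $\bar R$ is bi-Lipschitz on an open ball $\mathcal O$ about $Zd$, and $\norm{\bar R(\cdot)-\bar R(Zd)}$ is bounded away from zero on the compact set $Z\mathcal K\setminus\mathcal O$. For a small enough ball $\mathcal U$ there is therefore a constant $C_1$ with
\[
\norm{Zd''-Zd'}\le C_1\norm{R(d'')-R(d')}
\]
for all $d''\in\mathcal K$ and $d'\in\mathcal U$. The minimizer satisfies $\norm{R(\hat d)-R(d')}\le2\norm{Y-R(d')}$. Moreover $\mathbb E\norm{Y-R(d')}^2\le(m+1)\gamma^2$. Take $C=2C_1\sqrt{m+1}$.

(ii) Let $N=\lfloor1/(2\tau)\rfloor\ge1/(4\tau)$. The demands $d,d+v,\dots,d+Nv$ lie in $\mathcal U$, so the laws of $Y$ under the first and the last are within total variation distance $\frac12$. Put $s=N\norm{Zv}$, and consider the event $\norm{Z\hat d-Zd}<s/2$. Either its complement has probability at least $\frac14$ under $d$, or the event has probability at least $\frac14$ under $d+Nv$. In each case the estimation error is at least $s/2$ with probability at least $\frac14$. Part (i) gives $C\gamma\ge s/4\ge\norm{Zv}/(16\tau)$. \hfill$\blacksquare$

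\end{document}
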